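\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{exple}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Consistency for Active Distribution Learning from Indirect Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner wants the distribution of a hidden variable $X$ with $n$ possible values, but each sample reveals only $g_k(X)$, for one of $K$ known functions of its choice. Gupta, Joshi and Ya\u{g}an showed that consistent estimation is possible exactly when an associated zero-one matrix has rank $n$, and that their adaptive maximum likelihood algorithm is consistent whenever this holds. We give short, self-contained proofs of both statements. The rank criterion, with its $O(1/t)$ error rate, comes from one average of i.i.d.\ vectors. The consistency of the algorithm comes from the first-order condition at a maximum, applied in two directions, and the strong law of large numbers. The same method proves their conjecture that a second algorithm, based on the Cram\'er--Rao bound, is also consistent.
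\end{abstract}

\section{Introduction}
\label{sec:intro}

Measurements often reveal only a category to which the quantity of interest belongs. A sensor reports whether a threshold was crossed, and a survey respondent ticks a box. No single question of this kind need determine the underlying distribution, but several together may, and the next question can be chosen in the light of earlier answers.

Gupta, Joshi and Ya\u{g}an \cite{GJY} modeled the questions as functions $g_1,\ldots,g_K$ of a hidden variable $X$, called \emph{arms}. They proved that a rank condition on the arms characterizes consistent estimation \cite[Theorem~1]{GJY}, that it permits error $O(1/t)$ after $t$ samples \cite[Theorem~6]{GJY}, and that it makes their algorithm \textsc{UBpull+MLest} consistent \cite[Theorem~7]{GJY}. We reprove all three statements with no added hypotheses. The last is the difficult one, since the estimate decides which data are collected, and it is where most of the simplification lies.

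\subsection{Related Prior Work}

The only earlier consistency proof for \textsc{UBpull+MLest} that we know is the original one, which has three stages. An appendix expands two log-likelihoods and uses Kullback--Leibler divergence to keep the fitted output probabilities away from $0$ and $1$. A comparison of scores then shows that every arm is pulled infinitely often. Finally, the asymptotic efficiency of maximum likelihood is invoked together with the Cram\'er--Rao bound. That classical property is quoted there without being verified for adaptively collected samples.

General consistency theorems for adaptive designs are available, under conditions on the growth of information, for generalized linear models \cite{CHY} and for finite design spaces \cite{Pronzato}. Li and Zhao \cite{LZ} prove consistency and asymptotic optimality for greedy rules based on Fisher information. They require this information to be continuously differentiable on a compact parameter set, whereas here it blows up at the boundary of the simplex. Likelihoods for coarse observations are also studied in \cite{FKKT}, where the arms are drawn i.i.d., and in \cite{KBV}, where the goal is small regret.

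Several of our ingredients are old. Inequality \eqref{eq:opt} below is the usual optimality condition for grouped and censored data \cite{Turnbull,GG}, and deriving consistency from such a condition is a known technique in that field \cite{GW}. The sign argument in Lemma~\ref{lem:sign} uses the mechanism that bounds weighted least squares solutions independently of the weights \cite{Stewart,Todd}. The estimator in Theorem~\ref{thm:rank} is inverse probability weighting \cite{HT}, and the comparison of scores in Theorem~\ref{thm:UB} is adapted from \cite{GJY}.

\subsection{Main Contributions}

Our contributions are i) one variance bound that gives both the sufficiency of the rank condition and the rate $O(1/t)$; ii) a deterministic bound of three lines that replaces the appendix of \cite{GJY}; iii) a sign argument that replaces the asymptotic theory of maximum likelihood and allows arbitrarily unequal numbers of pulls; and iv) a proof of the consistency of \textsc{LBpull+MLest}, conjectured in \cite{GJY}. Item iv) is proved in the Appendix, and nothing else depends on it. No result of \cite{GJY} is used.

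\section{Problem Formulation}
\label{sec:formulation}

Let $X_1,X_2,\ldots$ be i.i.d.\ on $\{x_1,\ldots,x_n\}$, $n\ge2$, with unknown distribution $P=[p_1,\ldots,p_n]^\T$. As in \cite{GJY}, all $p_j$ are positive. At step $t$ an algorithm selects an arm $k$, using past observations and possibly its own randomness. It sees $g_k(X_t)$ and then reports an estimate $\tP(t)$.

\begin{defn}[Error and consistency]
The error at step $t$ is $\varepsilon(t)=\E{\|\tP(t)-P\|^2}$, with the Euclidean norm. An algorithm is asymptotically consistent if $\varepsilon(t)\to0$ for every $P$.
\end{defn}

Let $z_{k,1},\ldots,z_{k,m_k}$ be the distinct values of $g_k$, and put $m=\sum_k m_k$. For $r=(k,i)$, let $a_r\in\{0,1\}^n$ be the indicator vector of $\{j:g_k(x_j)=z_{k,i}\}$. The \emph{sample generation matrix} $A$ is the $m\times n$ matrix with rows $a_r^\T$. Arm $k$ returns $z_{k,i}$ with probability $q_{k,i}$, where $q=AP$. Each arm partitions the alphabet, so
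\begin{equation}
a_{k,i}\neq0\qquad\text{and}\qquad\sum_{i=1}^{m_k}a_{k,i}=\one .
\label{eq:partition}
\end{equation}
When $\rank(A)=n$, we write $b_r=(A^\T A)^{-1}a_r$ for the columns of the pseudoinverse $A^+$. They are nonzero, and $\sum_r q_rb_r=A^+AP=P$.

\begin{exple}
\label{ex:three}
Let $n=3$. Let $g_1$ report whether $X=x_1$, and let $g_2$ report whether $X=x_3$. Each arm leaves two values indistinguishable, yet $\rank(A)=3$.
\end{exple}

\section{Conditions for Consistent Estimation}
\label{sec:conditions}

\begin{thm}[Rank criterion and order-wise achievability]
\label{thm:rank}
An asymptotically consistent algorithm exists if and only if $\rank(A)=n$. In that case $\varepsilon(t)=O(1/t)$ is achievable.
\end{thm}

\begin{proof}
Suppose $\rank(A)=n$. At each step pull a uniformly random arm, and record $Kb_{k,i}$ if arm $k$ returns $z_{k,i}$. The recorded vectors are i.i.d.\ with mean $\sum_r(q_r/K)Kb_r=P$. Their average therefore has error at most $K^2\max_r\|b_r\|^2/t$.

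Suppose instead that $Av=0$ for some $v\ne0$. Then $\one^\T v=0$ by \eqref{eq:partition}, so after shrinking $v$ both $P+v$ and $P-v$ are positive distributions. Every arm has the same output law under the two. By induction on $t$, so does the history of any algorithm, and hence its estimate. Since $\|u-P-v\|^2+\|u-P+v\|^2\ge2\|v\|^2$ for all $u$, the two errors add up to at least $2\|v\|^2$ at every step.
\end{proof}

\section{Consistency of the Sequential Algorithms}
\label{sec:algorithms}

From now on $\rank(A)=n$. The algorithms of \cite{GJY} have two parts, an estimator and a rule for pulling arms, and we treat them in that order.

\subsection{Combining the observations}

After $t$ steps, let $t_k$ be the number of pulls of arm $k$, and let $N_{k,i}$ be one plus the number of times it has returned $z_{k,i}$. Thus $\sum_iN_{k,i}=t_k+m_k$ and $\sum_rN_r=t+m$. The estimator \textsc{MLest} takes $\tP=\tP(t)$ to be the maximizer of the smoothed log-likelihood
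\[
L_t(u)=\sum_r N_r\log(a_r^\T u)
\]
over the probability simplex $\Delta$. (In \cite{GJY} it is computed by fixed-point iteration and analyzed, as here, as the exact maximizer.)

Put $\tq=A\tP$. Every $\tq_r$ is positive, because $N_r\ge1$ and $L_t$ is finite at the uniform distribution. Call $v$ \emph{feasible} if $\tP+\delta v\in\Delta$ for all small $\delta>0$. The derivative of $L_t$ at $\tP$ in a feasible direction cannot be positive, so
\begin{equation}
\sum_r\frac{N_r\,a_r^\T v}{\tq_r}\le0\qquad\text{for every feasible }v.
\label{eq:opt}
\end{equation}
We use this once in the direction of a vertex and once in the direction of the true distribution.

\begin{lem}
\label{lem:floor}
For all $r$ and $t$, we have $\tq_r\ge1/(t+m)$.
\end{lem}

\begin{proof}
Choose $j$ with $A(r,j)=1$. For $v=e_j-\tP$, inequality \eqref{eq:opt} reads $\sum_sN_sA(s,j)/\tq_s\le t+m$. All terms are nonnegative, and the term $s=r$ is at least $1/\tq_r$.
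\end{proof}

\begin{lem}
\label{lem:sign}
Under any pulling rule, $\tP(t)\to P$ almost surely on the event that every arm is pulled infinitely often.
\end{lem}

\begin{proof}
We may generate an independent i.i.d.\ list of outputs for each arm in advance and reveal its next entry at each pull, since this leaves the law of the history unchanged. By the strong law applied to each list, almost surely
\[
\hat q_{k,i}:=\frac{N_{k,i}}{t_k+m_k}\to q_{k,i}\qquad\text{whenever }t_k\to\infty .
\]
Fix such a sample path on which all $t_k\to\infty$. If $\tP(t)\not\to P$, pass to a subsequence along which $\tP(t)\to P^*\ne P$. Put $v=P-P^*$ and $d=Av$. Then $d\neq0$ because $\rank(A)=n$.

The direction $v$ is eventually feasible: its entries sum to zero, and $v_j<0$ forces $p_j^*>0$, hence $\tilde p_j(t)>0$ for large $t$. By \eqref{eq:partition}, $\sum_id_{k,i}=0$ for each $k$. Subtracting $\sum_{k,i}(t_k+m_k)d_{k,i}=0$ from \eqref{eq:opt} gives
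\begin{equation}
\sum_{k,i}\frac{t_k+m_k}{\tq_{k,i}}\,(\hat q_{k,i}-\tq_{k,i})\,d_{k,i}\le0 .
\label{eq:sign}
\end{equation}
But $\hat q-\tq\to AP-AP^*=d$. So each term with $d_{k,i}\ne0$ is eventually positive, and all other terms are zero. This contradicts \eqref{eq:sign}.
\end{proof}

\begin{rem}
The usual route to consistency passes to the limit in $L_t/t$. In Example~\ref{ex:three} with $t_2=o(t)$, that limit depends only on $u_1$ and cannot identify $P$. In \eqref{eq:sign} no two terms have opposite signs, so the sizes of the weights never have to be compared.
\end{rem}

\subsection{Choosing the next arm}

The algorithms first discard, one at a time, any arm whose rows lie in the row space of a single other remaining arm. This preserves the rank, and $A$, $K$ and $m$ now refer to the remaining arms. By \eqref{eq:partition}, every constant arm is discarded, so $m_k\ge2$ for all $k$.

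The rule \textsc{UBpull} greedily decreases
\[
U=\sum_{k,i}\|b_{k,i}\|^2\,\frac{\tq_{k,i}(1-\tq_{k,i})}{t_k},
\]
with $\tq$ held at its current value. Since $U$ is infinite until every arm has been tried, each arm is first pulled once. After that, the decrease obtained from arm $k$ is its \emph{score}
\[
\sigma_k(t)=\frac{1}{t_k(t_k+1)}\sum_{i=1}^{m_k}\|b_{k,i}\|^2\,\tq_{k,i}(1-\tq_{k,i}).
\]
Algorithm~\ref{alg:UB} summarizes the procedure.

\begin{algorithm}[t]
\caption{\textsc{UBpull+MLest} \cite{GJY}}
\label{alg:UB}
\begin{algorithmic}[1]
\STATE Discard redundant arms and pull each remaining arm once.
\FOR{$t=K,K+1,\ldots$}
\STATE Report the maximizer $\tP(t)$ of $L_t$ over $\Delta$.
\STATE Pull an arm of largest score $\sigma_k(t)$, breaking ties in any way, and update the counts.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:UB}
If $\rank(A)=n$, then under \textsc{UBpull+MLest} we have $\tP(t)\to P$ almost surely and $\varepsilon(t)\to0$.
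\end{thm}

\begin{proof}
By Lemma~\ref{lem:floor} and $m_k\ge2$, both $\tq_{k,i}$ and $1-\tq_{k,i}$ are at least $1/(t+m)$. One of them is at least $1/2$, and $b_{k,i}\ne0$. Hence there are constants $c,C>0$, depending only on $A$, such that
\[
\frac{c}{t\,t_k^2}\le\sigma_k(t)\le\frac{C}{t_k^2}\qquad\text{for all }k\text{ and all }t\ge K.
\]
Suppose some arm is pulled at most $M$ times in total. Its score is always at least $c/(M^2t)$. The arm $\ell$ pulled at step $t+1$ scores at least as much, so $t_\ell\le M\sqrt{Ct/c}$. After $T$ steps every arm has therefore been pulled $O(\sqrt T)$ times, which is impossible because the $K$ counts sum to $T$.

So every arm is pulled infinitely often, and Lemma~\ref{lem:sign} gives $\tP(t)\to P$ almost surely. As $\|\tP(t)-P\|^2\le2$, bounded convergence gives $\varepsilon(t)\to0$.
\end{proof}

This completes the proofs of Theorems 1, 6 and 7 of \cite{GJY}. That paper also proposes the rule \textsc{LBpull}, which greedily decreases the Cram\'er--Rao bound at $\tP(t)$ in place of $U$, and leaves its consistency as a conjecture. We again start by pulling each arm once, so that the bound is finite.

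\begin{thm}
\label{thm:LB}
If $\rank(A)=n$, then under \textsc{LBpull+MLest} we have $\tP(t)\to P$ almost surely and $\varepsilon(t)\to0$.
\end{thm}

The Appendix defines the rule precisely and gives the proof.

\section{Concluding Remarks}

Consistency of the adaptive algorithm rests on two consequences of \eqref{eq:opt}. Fitted probabilities cannot fall below order $1/t$, so an abandoned arm would eventually outscore the most used arm, whose score is $O(1/t^2)$. Once the empirical frequencies converge, a wrong limit would leave a direction in which the likelihood increases. Neither fact uses the assumption $p_j>0$, so Theorem~\ref{thm:UB} holds on the whole simplex. Like the consistency statements in \cite{GJY}, Theorems~\ref{thm:UB} and~\ref{thm:LB} make no claim about the rate of convergence.

\appendix

Let $H=\{v:\one^\T v=0\}$, and let $h_r$ be the orthogonal projection of $a_r$ onto $H$. These vectors span $H$. The estimated Fisher information is the positive definite operator on $H$ given by
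\[
F=\sum_kt_kJ_k,\qquad J_k=\sum_i\frac{h_{k,i}h_{k,i}^\T}{\tq_{k,i}} .
\]
The rule \textsc{LBpull} pulls an arm maximizing
\[
\gamma_k=\tr F^{-1}-\tr(F+J_k)^{-1}.
\]
This is the rule of \cite{GJY}, which is written in the coordinates $p_1,\ldots,p_{n-1}$. Indeed, let $G:\mathbb{R}^{n-1}\to H$ be the isomorphism $\theta\mapsto(\theta,-\one^\T\theta)$. The Fisher matrix there is $G^\T FG$, and the criterion there is $\tr\big((G^\T FG)^{-1}G^\T G\big)=\tr F^{-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Put $w_{k,i}=t_k/\tq_{k,i}$ and $y_r=w_rF^{-1}h_r$, so that $F=\sum_rw_rh_rh_r^\T$.

\emph{The scores.} As $t_k\ge1$, the eigenvalues of $R=F^{-1/2}J_kF^{-1/2}$ lie in $[0,1]$. Hence $R(\mathrm{Id}+R)^{-1}$ lies between $R/2$ and $R$ in the positive semidefinite order. Since $\gamma_k=\tr\big(F^{-1/2}R(\mathrm{Id}+R)^{-1}F^{-1/2}\big)$, we get $\eta_k/2\le\gamma_k\le\eta_k$, where
\begin{equation}
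\eta_k=\tr(F^{-1}J_kF^{-1})=\frac1{t_k^2}\sum_i\tq_{k,i}\|y_{k,i}\|^2 .
\label{eq:eta}
\end{equation}

The vectors $y_r$ are bounded uniformly over all positive weights $w$. This is the theorem of \cite{Stewart,Todd}, and we include a proof. The equation $Fy_r=w_rh_r$ says that
\[
\sum_sw_s\big(h_s^\T y_r-\delta_{rs}\big)\,h_s^\T v=0\qquad\text{for all }v\in H,
\]
where $\delta_{rs}$ is the Kronecker delta. Suppose $\|y_r\|\to\infty$ along a sequence of weights, and pass to a subsequence with $y_r/\|y_r\|\to v$. Each term with $h_s^\T v\ne0$ is then eventually positive, and there is at least one such term, a contradiction. Thus $\gamma_k\le C/t_k^2$ for a constant $C$.

\emph{Exploration.} Fix a sample path, and let $S$ be the set of arms pulled infinitely often. We claim that no nonzero $v\in H$ satisfies $a_{k,i}^\T v=0$ for all $k\in S$ and all $i$. For such a $v$, the identity
\[
v=F^{-1}Fv=\sum_r(a_r^\T v)\,y_r
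\]
involves only arms outside $S$. So at every step some row of an arm $k\notin S$ has $\|y_{k,i}\|\ge\|v\|/\sum_r|a_r^\T v|$. The counts of these arms are bounded, so \eqref{eq:eta} and Lemma~\ref{lem:floor} give $\max_k\gamma_k\ge c/t$ for some $c>0$ independent of $t$. The arm $\ell$ pulled at step $t+1$ therefore has $t_\ell\le\sqrt{Ct/c}$. As in Theorem~\ref{thm:UB}, the counts then cannot sum to the number of steps. This proves the claim.

\emph{Convergence.} Take a path on which $\hat q_{k,i}\to q_{k,i}$ for all $k\in S$, which holds almost surely. Suppose $\tP(t)\to P^*\ne P$ along a subsequence, and put $v=P-P^*$ and $d=Av$. As in Lemma~\ref{lem:sign}, $v$ is eventually feasible, and the contribution of each arm $k\in S$ to \eqref{eq:opt} can be rewritten as in \eqref{eq:sign}. Among these rewritten terms, those with $d_{k,i}=0$ vanish. The others tend to $+\infty$, because their weights are at least $t_k$, and by the claim there is at least one of them.

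For $k\notin S$, the term $N_{k,i}d_{k,i}/\tq_{k,i}$ is negative only if $d_{k,i}<0$. In that case $\tq_{k,i}\to q_{k,i}-d_{k,i}>0$ and $N_{k,i}$ is bounded, so the term is bounded. Hence the left side of \eqref{eq:opt} tends to $+\infty$, a contradiction. Therefore $\tP(t)\to P$ almost surely, and bounded convergence gives $\varepsilon(t)\to0$.
\end{proof}

\end{document}
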